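\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\d{\textup{d}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\vol}{vol}

\title{Laplace Meets Lebesgue: A Short Proof of the \\ Self-Normalized Laplace
  Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Tibshirani, Wu Fung, Heaton, and
Osher: the average of a continuous function $h$ with weights
$e^{-\varphi/\delta}$ converges, as $\delta \to 0^+$, to the value of $h$ at the
minimizer of $\varphi$. The proof consists of one compactness argument and one
pointwise inequality. It does not estimate the normalizing constant, show that a
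tail decays, or pass to a limit under an integral. It needs no H{\"o}lder
condition, and it applies equally to minimizers on the boundary of the domain.
\end{abstract}

\section{Introduction}

Exponentially weighted averages are a standard substitute for minimization.
\citet{tibshirani2024laplace} use them to approximate proximal operators,
projections, and the minimizers in general infimal convolutions. Their main
theorem, a self-normalized form of Laplace's method, says that these
approximations become exact in the limit, even for nonsmooth and nonconvex
criteria. Such results are usually proved by estimating a quotient: one bounds
the weight far from the minimizer from above, bounds the total weight from
below, and compares the two.

Lebesgue's proof that a continuous function is determined by its Fourier
coefficients also involves a sharply peaked weight. There the weight is never
normalized, because only the sign of an integral matters. It is enough that the
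weight grows near one point and stays bounded elsewhere.

In this paper we observe that the self-normalized Laplace approximation can also
be treated as a question about a sign. Let $x^\star$ minimize $\varphi$. The
weighted average of $|h - h(x^\star)|$ is less than $\mu$ exactly when
$\int u e^{-\varphi/\delta} > 0$, where $u = \mu - |h - h(x^\star)|$. After a
suitable constant is subtracted from $\varphi$, the inequality $e^s \geq s$
gives
\begin{equation}
\label{eq:idea}
\int u e^{-\varphi/\delta} \;\geq\; \frac{A}{\delta} - C,
\end{equation}
for small $\delta$, with constants $A>0$ and $C<\infty$. The theorem follows.
Our contribution is this shorter route to it; the underlying phenomenon is
classical.

\paragraph{Outline.}

The rest of this section states the theorem to be proved and describes earlier
work. Section \ref{sec:theory} gives our results, and Section
\ref{sec:comparison} compares the proof with existing ones. The complete proof
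of the main theorem is in Appendix \ref{app:interior}.

\subsection{Self-normalized Laplace's method}
\label{sec:setup}

Throughout, $\cK \subseteq \R^d$ is measurable, $\vol$ is Lebesgue measure, and
$B(x,r)$ is the closed Euclidean ball with center $x$ and radius $r$. For a
function $\varphi : \cK \to \R$ with a global minimizer $x^\star$, write
\[
M_\delta(h) = \frac{\int_\cK h(x) e^{-\varphi(x)/\delta} \, \d{x}}
{\int_\cK e^{-\varphi(x)/\delta} \, \d{x}}, \qquad
\cS_t = \{ x \in \cK : \varphi(x) \leq \varphi(x^\star) + t \}.
\]
The weight $e^{-(\varphi - \varphi(x^\star))/\delta}$ is nondecreasing in
$\delta$. Hence if either integral converges absolutely for one value of
$\delta$, then it does so for all smaller values.

Theorem 2 of \citet{tibshirani2024laplace} asserts that $M_\delta(h) \to
h(x^\star)$ as $\delta \to 0^+$ whenever, for some $\epsilon, a, q > 0$:
\begin{itemize}
\item[(i)] $\varphi$ and $h$ are continuous, and $x^\star$ is the only global
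  minimizer and is an interior point of $\cK$;
\item[(ii)] $\cS_\epsilon$ is compact;
\item[(iii)] $e^{-\varphi/\epsilon}$ and $|h| e^{-d\varphi/(q\epsilon)}$ are
  integrable over $\cK$;
\item[(iv)] $\varphi(x) - \varphi(x^\star) \leq a \|x - x^\star\|_2^q$ for $x$
  near $x^\star$ (the local H{\"o}lder condition).
\end{itemize}
In (ii), their statement says ``bounded'', while their proof explicitly uses
compactness. The two agree when $\cK$ is closed, as it is in their boundary
theorem and in both of their corollaries. For general $\cK$, compactness must be
the intended reading, since the assertion is false with boundedness alone (see
Appendix \ref{app:counterexample}).

\subsection{Related work}

We describe the earlier results closest to the theorem, and then the sources of
the ideas in our proof.

\paragraph{Concentration of Gibbs measures.}

The representation of a minimizer as a limit of exponentially weighted means
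appears in \citet{pincus1968closed}, for continuous functions on compact
domains. \citet{hwang1980laplace} studies weak limits of the associated Gibbs
measures, and \citet{cerreia2018characterization} give a version of Laplace's
method on metric spaces. The simplest earlier proof that we know for results of
this kind compares the weight outside one sublevel set with the weight inside a
smaller one. We call it the \emph{concentration argument}. Versions appear in
Proposition 1 of \citet{bras2021convergence}, in the quantitative Laplace
principle of \citet{fornasier2024consensus}, and in Proposition 3.2 of
\citet{cai2026geometric}. It adapts to the present setting without condition
(iv), so we do not claim the removal of (iv) as new. It is our benchmark in
Section \ref{sec:comparison}.

\paragraph{Proximal approximations.}

For $\cK = \R^d$ and $h$ the identity map, Theorem 3 of \citet{zhang2024inexact}
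proves convergence assuming continuity near the minimizer and growth like a
positive power at infinity. Error bounds for proximal and projection estimators
are studied by \citet{morales2026convergence} and \citet{contador2026sharp}. We
do not address rates.

\paragraph{Positivity arguments.}

We borrow our main device from the proof of uniqueness of Fourier coefficients
due to \citet{lebesgue1906lecons}; see Theorem 2.1 in Chapter 2 of
\citet{stein2003fourier}. In that proof, a function which is positive near a
point is integrated against high powers of a trigonometric polynomial whose
modulus exceeds one only near that point, and the integrals tend to infinity.
Here $e^{-\varphi}$ takes the place of the polynomial. A related rescaling, in
which a numerator and denominator are multiplied by the same exponential so that
the denominator diverges, is standard in proofs of the posterior consistency
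theorem of \citet{schwartz1965bayes}.

\section{Asymptotic theory}
\label{sec:theory}

We state the interior and boundary cases separately, so that each can be matched
with its counterpart in \citet{tibshirani2024laplace}. One proof covers both.

\subsection{Minimizer in the interior}

Our main result is the following. Appendix \ref{app:interior} contains its
proof.

\newcommand{\thmInterior}[1]{
Let $\varphi, h : \cK \to \R$ be continuous. Suppose that $\varphi$ has exactly
one global minimizer $x^\star$, that $x^\star$ is an interior point of $\cK$,
and that $\cS_\epsilon$ is compact for some $\epsilon>0$. If $(1+|h|)
e^{-\varphi/\delta_0}$ is integrable over $\cK$ for some $\delta_0>0$, then
\begin{equation}
\label{eq:limit_#1}
|M_\delta(h) - h(x^\star)| \;\leq\; M_\delta\big( |h - h(x^\star)| \big)
\;\to\; 0, \quad \text{as $\delta \to 0^+$}.
\end{equation}
}

\begin{theorem}
\label{thm:interior}
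\thmInterior{main}
\end{theorem}

Conditions (i)--(iii) imply these hypotheses, with $\delta_0 = \min\{\epsilon,
q\epsilon/d\}$. Thus Theorem \ref{thm:interior} contains Theorem 2 of
\citet{tibshirani2024laplace}, including the case of unbounded $\cK$ and
unbounded $h$. Condition (iv) is not used.

Taking $\cK = \R^d$, where bounded sublevel sets of a continuous function are
compact, gives their result on infimal convolutions, again without the
H{\"o}lder condition.

\begin{corollary}
Let $f,g : \R^d \to \R$ be continuous, fix $x \in \R^d$, and put $\varphi_x(y) =
f(y) + g(x-y)$. Suppose that $\varphi_x$ has exactly one global minimizer $y_x$,
and that $\{\varphi_x \leq \varphi_x(y_x) + \epsilon\}$ is bounded for some
$\epsilon>0$. If $h$ is continuous and $(1+|h|) e^{-\varphi_x/\delta_0}$ is
integrable for some $\delta_0>0$, then
\[
\frac{\int h(y) e^{-\varphi_x(y)/\delta} \, \d{y}}
{\int e^{-\varphi_x(y)/\delta} \, \d{y}} \;\to\; h(y_x), \quad
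\text{as $\delta \to 0^+$}.
\]
\end{corollary}

\subsection{Minimizer on the boundary}

The position of $x^\star$ enters the proof only through the property
\begin{equation}
\label{eq:volume}
\vol\big( \cK \cap B(x^\star,r) \big) > 0, \quad \text{for all $r>0$}.
\end{equation}
This is exactly the condition required at the boundary, as we verify in Appendix
\ref{app:boundary}.

\newcommand{\thmBoundary}{
Keep the hypotheses of Theorem \ref{thm:interior}, but allow $x^\star$ to be any
point of $\cK$, and suppose $\vol(\cK)>0$. If \eqref{eq:volume} holds, then so
does \eqref{eq:limit_main}. If \eqref{eq:volume} fails, then there is a bounded
continuous $h$ for which $M_\delta(h)$ does not converge to $h(x^\star)$.
}

\begin{theorem}
\label{thm:boundary}
\thmBoundary
\end{theorem}

Theorem 3 of \citet{tibshirani2024laplace} treats closed sets $\cK$ that are
locally full-dimensional and star-shaped around $x^\star$. Such sets satisfy
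\eqref{eq:volume} by scaling (see Appendix \ref{app:star}), so that theorem is a
special case of Theorem \ref{thm:boundary}. Their result on projections follows
by choosing $\varphi(y) = \|x-y\|_2^2/2$, whose sublevel sets in a closed set
$\cK$ are compact.

\begin{corollary}
Let $\cK$ be closed, and let $x \in \R^d$ have a unique nearest point $P_\cK(x)$
in $\cK$. Suppose that \eqref{eq:volume} holds at $x^\star = P_\cK(x)$, and let
$Y_\delta \sim N(x, \delta I)$. If $h : \cK \to \R$ is continuous and
$\E[\, |h(Y_{\delta_0})| \mid Y_{\delta_0} \in \cK] < \infty$ for some
$\delta_0>0$, then
\[
\E[ h(Y_\delta) \mid Y_\delta \in \cK] \;\to\; h(P_\cK(x)), \quad
\text{as $\delta \to 0^+$}.
\]
In particular, $\E[ Y_\delta \mid Y_\delta \in \cK] \to P_\cK(x)$.
\end{corollary}

\section{Comparison of proofs}
\label{sec:comparison}

The proof in \citet{tibshirani2024laplace} splits the error into a part near
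$x^\star$ and a tail, and multiplies the numerator and denominator of the tail
by $\delta^{-d/q}$. It treats the numerator by differentiation in $\delta$ and
dominated convergence, and the denominator by the H{\"o}lder condition, a change
of variables, and polar coordinates. The boundary case adds mollification and
estimates of Hausdorff measure.

The concentration argument is already much shorter. In the present setting it
runs as follows. Normalize $\varphi(x^\star) = 0$, and use compactness to find
$t \in (0,\epsilon]$ with $|h - h(x^\star)| \leq \mu$ on $\cS_t$. Bound the
contribution of $\cS_t$ by $\mu$. Extract an exponentially small factor from the
integral over $\cK \setminus \cS_t$. Bound the denominator from below using a
second sublevel set $\cS_{t/2}$, which has positive volume. For $\delta \leq
\delta_0$, these three estimates give
\begin{equation}
\label{eq:concentration}
M_\delta\big( |h - h(x^\star)| \big) \;\leq\; \mu +
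\frac{e^{-t(1/\delta - 1/\delta_0)} \int_\cK |h - h(x^\star)|
e^{-\varphi/\delta_0} \, \d{x}}{e^{-t/(2\delta)} \vol(\cS_{t/2})},
\end{equation}
and one finishes by comparing the two exponential rates. (With the rescaling
used for Schwartz's theorem, one can instead show that the denominator diverges,
which trades the comparison of rates for Fatou's lemma.)

Our proof keeps the compactness step, and replaces the three estimates and their
comparison by the pointwise inequality \eqref{eq:pointwise}, whose integral is
\eqref{eq:idea}. Two things make this possible. First, the tolerance $\mu$ is
placed inside the integrand. The region near $x^\star$, which
\eqref{eq:concentration} uses once in the numerator and once in the denominator,
then contributes the single term $A/\delta$. Second, the zero of $\varphi$ is
placed at the cutoff level instead of at the minimum. It then suffices that the
tail stays bounded. Table \ref{tab:comparison} summarizes the differences.

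\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Ingredient & Tibshirani et al. & Bound \eqref{eq:concentration} & This paper \\
\midrule
Compactness of a sublevel set & yes & yes & yes \\
Positive volume near $x^\star$ & yes & yes & yes \\
A second, smaller neighborhood of $x^\star$ & yes & yes & no \\
Separate lower bound on the denominator & yes & yes & no \\
Decay estimate for the tail & yes & yes & no \\
Limit under an integral sign & yes & no & no \\
Change of variables, polar coordinates & yes & no & no \\
\bottomrule
\end{tabular}
\caption{\small Ingredients of three proofs of the self-normalized Laplace
  approximation.}
\label{tab:comparison}
\end{table}

\section{Discussion}

Both self-normalized theorems of \citet{tibshirani2024laplace}, and their
corollaries, follow from the positivity of a single integral. The price of the
shorter proof is quantitative. The inequality $e^s \geq s$ is wasteful, and we
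do not obtain the exponentially small remainder that \eqref{eq:concentration}
provides for fixed $\mu$. The theorems in question assert no rate, so none of
their strength is lost, but the concentration argument remains the better
starting point when error bounds are wanted.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:interior}}
\label{app:interior}

\noindent
\textbf{Theorem \ref{thm:interior}} (restated)\textbf{.}
{\itshape \thmInterior{app}}

\begin{proof}
The inequality in \eqref{eq:limit_app} is the triangle inequality. For the
limit, fix $\mu>0$ and put $u = \mu - |h - h(x^\star)|$. We must show that
$\int_\cK u e^{-\varphi/\delta} \, \d{x} > 0$ for all small $\delta$, since this
is equivalent to $M_\delta(|h - h(x^\star)|) < \mu$.

The nested compact sets $\cS_t \cap \{u \leq 0\}$, $0 < t \leq \epsilon$, have
intersection $\{x^\star\} \cap \{u \leq 0\} = \emptyset$. So one of them is
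empty, that is, $u>0$ on $\cS_t$ for some $t>0$. Subtract the constant
$\varphi(x^\star) + t$ from $\varphi$, which affects neither $M_\delta$ nor the
hypotheses. Now $\varphi(x^\star) < 0$, and $u>0$ wherever $\varphi<0$.

Write $\varphi_- = \max\{-\varphi, 0\}$. For $0 < \delta \leq \delta_0$, at
every point of $\cK$,
\begin{equation}
\label{eq:pointwise}
u e^{-\varphi/\delta} \;\geq\; \frac{u \varphi_-}{\delta} -
|u| e^{-\varphi/\delta_0}.
\end{equation}
Where $\varphi<0$, this follows from $u>0$ and $e^s \geq s$. Where $\varphi \geq
0$, it follows from $e^{-\varphi/\delta} \leq e^{-\varphi/\delta_0}$.
Integrating,
\[
\int_\cK u e^{-\varphi/\delta} \, \d{x} \;\geq\; \frac{1}{\delta}
\underbrace{\int_\cK u \varphi_- \, \d{x}}_{A} \;-\;
\underbrace{\int_\cK |u| e^{-\varphi/\delta_0} \, \d{x}}_{C}.
\]
Here $A>0$, because $u\varphi_-$ is continuous, nonnegative, and positive at the
interior point $x^\star$, and $C<\infty$ by the integrability hypothesis. Hence
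the right-hand side is positive for all small $\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:boundary}}
\label{app:boundary}

\noindent
\textbf{Theorem \ref{thm:boundary}} (restated)\textbf{.}
{\itshape \thmBoundary}

\begin{proof}
The preceding proof used the position of $x^\star$ only to obtain $A>0$. By
continuity, $u\varphi_-$ is positive on $\cK \cap B(x^\star,r)$ for some $r>0$,
so \eqref{eq:volume} also gives $A>0$. Conversely, suppose $\vol(\cK \cap
B(x^\star,r)) = 0$ for some $r>0$, and take $h(x) = \min\{\|x - x^\star\|_2,
r\}$. Then $h = r$ almost everywhere on $\cK$, so $M_\delta(h) = r$ for all
$\delta \leq \delta_0$, whereas $h(x^\star) = 0$.
\end{proof}

\subsection{Volume condition for locally star-shaped sets}
\label{app:star}

The geometric hypothesis in Theorem 3 of \citet{tibshirani2024laplace} is that,
for some $r_0>0$, the set $D = \cK \cap B(x^\star,r_0)$ has positive volume and
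$\cK$ contains the segment from $x^\star$ to each point of $D$. For $0 < r \leq
r_0$, the map $x \mapsto x^\star + (r/r_0)(x - x^\star)$ then sends $D$ into
$\cK \cap B(x^\star,r)$. The latter set therefore has volume at least $(r/r_0)^d
\vol(D) > 0$, which proves \eqref{eq:volume}.

\subsection{A counterexample without compactness}
\label{app:counterexample}

Let $\cK = (-1,2)$, $\varphi(x) = \min\{|x|, 2-x\}$, and $h(x) = x$. The only
global minimizer is $x^\star = 0$. Conditions (i), (iii), and (iv) of Section
\ref{sec:setup} hold with $\epsilon = a = q = 1$, and every sublevel set is
bounded. Put $z = \int_0^1 e^{-s/\delta} \, \d{s}$. Each of the intervals
$(-1,0)$, $(0,1)$, and $(1,2)$ contributes $z$ to the denominator of
$M_\delta(h)$. In the numerator, the first two contributions cancel and the
third is at least $z$. Thus $M_\delta(h) \geq 1/3$ for every $\delta>0$, whereas
$h(x^\star) = 0$.

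\end{document}
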